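\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\HH{\mathbb{H}}
\def\P{\mathbf{P}}
\def\sg{\mathrm{sg}}
\def\td{\mathrm{td}}

\title{\bf Legendre polynomials and moment matrices\\ of discrete-time stability regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The real monic polynomials of degree $n$ with all roots in the unit disk form a region of $\R^n$, nonconvex for $n\geq3$, which is described by positivity of the Hermite matrix $P(x)$. We determine the orthogonal polynomials of this region for every $n$. With a suitable order on the monomials, each Gram--Schmidt polynomial is an eigenfunction of the operator $\mathrm{div}(P\nabla)$. Its eigenvalue is an explicit integer, and its squared norm is a product over the boxes of a Young diagram. The triangular factor of the moment matrix of order $d$ consists of the coefficients of Heckman--Opdam polynomials in $d$ variables. These results extend from the Lebesgue measure to a three-parameter family of weights. We deduce a sharp Poincar\'e inequality whose constant does not depend on $n\geq2$, a sharp $L_2$ Bernstein inequality, and the exact transfinite diameter of the stability region.
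\end{abstract}

\begin{center}\small
{\bf Keywords}: stability region, Hermite matrix, moments, orthogonal polynomials, graded Hecke algebra, transfinite diameter.
\end{center}

\section{Introduction}

To approximate the discrete-time stability region $\P\subset\R^n$ from inside, Henrion and Lasserre \cite{hl12} use two pieces of data. The Hermite matrix $P(x)$ enters the constraints of their semidefinite programs. The moments of the Lebesgue measure on $\P$ enter the objective, and they are computed separately, through reflection coefficients.

For $n=1$ these data are closely related. The region is $[-1,1]$, the Hermite matrix is $1-x^2$, and the moment matrix is diagonalized by the Legendre polynomials, which are the eigenfunctions of $\frac{d}{dx}(1-x^2)\frac{d}{dx}$. We ask whether this relation persists in higher dimension, where $\P$ is nonconvex. What are the Legendre polynomials of the stability region, and does the Hermite matrix give their differential equation?

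Few domains have such a structure. The standard examples are boxes, balls, simplices and domains attached to root systems \cite{dx14}. Bakry, Orevkov and Zani \cite{boz} give a criterion for a diffusion operator to have a polynomial eigenbasis, and they classify the planar cases. These include the triangle, which is $\P$ for $n=2$. Their criterion does not give eigenvalues or norms. For general $n$, the volume of $\P$ was computed by Fam \cite{fam}. The matrix $P(x)^{-1}$ is the Fisher metric of autoregressive models, for which Tanaka \cite{tanaka} found a positive superharmonic function. To our knowledge, the orthogonal polynomials of $\P$ have not been determined for $n\geq3$.

In this paper we determine them in every dimension and degree. They form a family $(Q_\lambda)$ indexed by partitions $\lambda_1\geq\cdots\geq\lambda_n\geq0$, with three properties:
\begin{enumerate}
\item They solve the differential equation
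\[
\mathrm{div}(P\,\nabla Q_\lambda)=-\Big(\sum_{i=1}^n(-1)^{i-1}\lambda_i(\lambda_i+n+1-i)\Big)Q_\lambda .
\]
\item Their norms are given by a product formula, and hence so are the determinants of all moment matrices of $\P$.
\item Those of degree at most $d$ are the coefficients in the expansion of a product of $d$ copies of the stable polynomial in a known orthogonal basis.
\end{enumerate}

The third property is modelled on the dual Cauchy identity for symmetric polynomials of type $BC$, due to Mimachi \cite{mimachi}. For the related averages of characteristic polynomials, see Kaneko \cite{kaneko} and Matsumoto \cite{matsumoto}. Those results concern self-reciprocal polynomials, with roots on the unit circle. A stable polynomial has no such symmetry, and we need the partially symmetric polynomials of the kind studied in \cite{vp,schloesser}. The main new step is an identity in the graded Hecke algebra of type $B$ (Lemma \ref{lem-avg}), which integrates out one reflection coefficient at a time.

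Section \ref{problem} fixes the notation and poses the problems, and Section \ref{main} gives their solution. Section \ref{geometry} derives two sharp inequalities and the transfinite diameter of $\P$. All proofs are in the Appendix.

\section{Problem statement}\label{problem}

To $x\in\R^n$ we attach $x(z)=z^n+x_1z^{n-1}+\cdots+x_n$ and its reverse $p(z)=z^nx(1/z)$, and we put $x_0=1$. The Hermite matrix of \cite[\S4.1]{hl12} has the generating function
\begin{equation}\label{hermite}
\sum_{i,j=1}^nP_{ij}(x)\,z^{i-1}w^{j-1}=\frac{p(z)p(w)-x(z)x(w)}{1-zw}.
\end{equation}
It is positive definite exactly when all roots of $x(z)$ lie in the open unit disk. Let $\P$ be the closure of $\{x: P(x)\succ0\}$.

The reflection coefficients $k_1,\ldots,k_n$ parametrize $\P$ through
\begin{equation}\label{szego}
p_0=1,\qquad p_j(z)=p_{j-1}(z)+k_jz^jp_{j-1}(1/z),\qquad p=p_n .
\end{equation}
The map $k\mapsto x$ is multiaffine, sends $[-1,1]^n$ onto $\P$, and is a diffeomorphism between the interiors. Step $j$ multiplies the $j-1$ existing coefficients by the identity plus $k_j$ times the reversal matrix, and appends $k_j$. The Jacobian is therefore $\prod_j(1+k_j)^{\lfloor j/2\rfloor}(1-k_j)^{\lfloor (j-1)/2\rfloor}$.

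We treat a family of measures. Fix $\alpha,\beta,\theta>0$, and for $j\geq0$ set
\[
N_j=\alpha+\beta+(j-1)\theta,\qquad
\delta_j=\begin{cases}\alpha-\beta,& j\text{ odd},\\ N_0,& j\text{ even},\end{cases}
\]
\[
A_j=\tfrac12(N_j+\delta_j),\qquad B_j=\tfrac12(N_j-\delta_j).
\]
Let $\mu$ be the law of $x$ when $k_1,\ldots,k_n$ are independent, with densities on $[-1,1]$ proportional to $(1+k_j)^{A_j-1}(1-k_j)^{B_j-1}$. These are the laws used in \cite{kn04,kk17}. The measure $\mu$ has a smooth positive density $\varrho$ on the interior of $\P$. By the Jacobian formula, {\it $\mu$ is the normalized Lebesgue measure on $\P$ when $\alpha=\beta=\theta=1$}, and then $N_j=j+1$.

We list the coefficients from the two ends inwards,
\[
(t_0,t_1,\ldots,t_n)=(1,\,x_n,\,x_1,\,x_{n-1},\,x_2,\ldots).
\]
For a partition $\lambda=(\lambda_1\geq\cdots\geq\lambda_n\geq0)$, let $\lambda'_a=\#\{i:\lambda_i\geq a\}$ be the length of its $a$-th column, and let
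\[
t^{[\lambda]}=\prod_{a\geq1}t_{\lambda'_a}=t_1^{\lambda_1-\lambda_2}\,t_2^{\lambda_2-\lambda_3}\cdots t_n^{\lambda_n}.
\]
Every monomial in $x$ occurs once in this way, and $t^{[\lambda]}$ has degree $\lambda_1$. We order partitions lexicographically, comparing $\lambda_1$ first. On monomials this is a graded reverse lexicographic order. Let
\[
Q_\lambda=t^{[\lambda]}+\text{earlier monomials},\qquad h_\lambda=\int_\P Q_\lambda^2\,d\mu
\]
be the Gram--Schmidt polynomials in $L_2(\mu)$ and their squared norms. The moment matrix $M_d$ is the Gram matrix of the monomials $t^{[\lambda]}$ with $\lambda_1\leq d$.

\begin{problem}{\bf (Differential Equation)}\label{pb1}
Find the eigenfunctions and eigenvalues, on polynomials, of the operator
\[
Lf=\varrho^{-1}\,\mathrm{div}(\varrho\,P\,\nabla f).
\]
\end{problem}

\begin{problem}{\bf (Moment Matrix)}\label{pb2}
Find the numbers $h_\lambda$ and the unit lower triangular matrix $C$ in the factorization $M_d=C\,\mathrm{diag}(h_\lambda)\,C^T$.
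\end{problem}

\section{An orthogonal basis for the stability region}\label{main}

\subsection{Differential equation}

\begin{theorem}\label{th-eig}
For every partition $\lambda$ we have $LQ_\lambda=-\varepsilon_\lambda Q_\lambda$, where
\begin{equation}\label{eig}
\varepsilon_\lambda=\sum_{i=1}^n(-1)^{i-1}\lambda_i\,(\lambda_i+N_{n+1-i}-1).
\end{equation}
Moreover, for all polynomials $f$ and $g$,
\begin{equation}\label{parts}
\int_\P f\,Lg\,d\mu=-\int_\P\nabla f^TP\,\nabla g\,d\mu .
\end{equation}
\end{theorem}

This solves Problem \ref{pb1}; the proof is in \S\ref{pf-eig}. For $(\alpha,\beta,\theta)=(\frac12,\frac12,1)$, the measure $\mu$ is the law of the characteristic polynomial of an $n\times n$ corner of a Haar matrix in $O(n+1)$ \cite{kk17}. In that case (\ref{eig}) is a Casimir eigenvalue of $O(n+1)$ minus one of $O(n)$, which accounts for the alternating signs.

\subsection{Norms}

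Write $(s)_d=s(s+1)\cdots(s+d-1)$ and
\[
c_j(d)=\E\,(1-k_j^2)^d=\frac{4^d(A_j)_d(B_j)_d}{(N_j)_{2d}} .
\]
A box of $\lambda$ is a pair $(i,a)$ with $1\leq a\leq\lambda_i$. Its leg length is $\ell=\lambda'_a-i$, and we give it the weight
\begin{equation}\label{hook}
H_\lambda(i,a)=\begin{cases}
\dfrac{\lambda_i-a+1+\ell\theta/2}{\lambda_i+a-2+N_{n+1-i}-\ell\theta/2},&\ell\text{ even},\\[3ex]
\dfrac{\lambda_i+a-1+N_{n+1-i}-(\ell+1)\theta/2}{\lambda_i-a+(\ell+1)\theta/2},&\ell\text{ odd}.
\end{cases}
\end{equation}

\begin{theorem}\label{th-norm}
For every partition $\lambda$,
\[
h_\lambda=\prod_{i=1}^n\Big(c_{n+1-i}(\lambda_i)\prod_{a=1}^{\lambda_i}H_\lambda(i,a)\Big).
\]
In particular $\det M_d=\prod_{\lambda_1\leq d}h_\lambda$ is an explicit product.
\end{theorem}

The proof is in \S\ref{pf-dual}. The product of the numerators in (\ref{hook}) over the boxes with even leg length also occurs in Knop's theory of semisymmetric polynomials \cite[(2.8)]{knop}, with parameter $r=\theta/2$.

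\subsection{Triangular factor}

Let $(\psi_0,\psi_1,\psi_2,\ldots)=(1,z,z^{-1},z^2,z^{-2},\ldots)$, and centre the stable polynomial by setting
\begin{equation}\label{chi}
\chi_n(z)=\sum_{i=0}^nt_i\,\psi_{n-i}(z)=\begin{cases}z^{-m}p(z),&n=2m,\\ z^mp(1/z),&n=2m-1.\end{cases}
\end{equation}
Fix $d\geq1$. For a sequence of integers $\kappa=(0\leq\kappa_1\leq\cdots\leq\kappa_d)$, let $m_\kappa$ be the sum of the distinct monomials obtained from $\psi_{\kappa_1}(z_1)\cdots\psi_{\kappa_d}(z_d)$ by permuting the variables. We order these sequences lexicographically, comparing $\kappa_d$ first, then $\kappa_{d-1}$, and so on.

Let $\omega$ be the probability measure on the torus $|z_1|=\cdots=|z_d|=1$ with density proportional to
\[
\prod_a|1-z_a|^{2\alpha/\theta-1}|1+z_a|^{2\beta/\theta-1}\prod_{a<b}|(z_a-z_b)(1-z_az_b)|^{2/\theta}.
\]
Then $\langle f,g\rangle=\int f\bar g\,d\omega$ is a real inner product on Laurent polynomials with real coefficients. Let $J_\kappa=m_\kappa+\text{earlier terms}$ be the Gram--Schmidt orthogonalization of the $m_\kappa$. These polynomials do not depend on $n$. Lemma \ref{lem-spec} shows that they are Heckman--Opdam polynomials of type $BC_d$, symmetrized over permutations only.

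For $\lambda_1\leq d$, put $\hat\lambda=(n-\lambda'_1,\ldots,n-\lambda'_d)$.

\begin{theorem}\label{th-dual}
For all $n,d\geq1$,
\begin{equation}\label{dual}
\chi_n(z_1)\cdots\chi_n(z_d)=\sum_{\lambda_1\leq d}Q_\lambda(x)\,J_{\hat\lambda}(z_1,\ldots,z_d).
\end{equation}
Hence the entry $C_{\rho\lambda}$ in Problem \ref{pb2} is the coefficient of $m_{\hat\rho}$ in $J_{\hat\lambda}$. In particular, the moment $\int t^{[\rho]}d\mu$ is the coefficient of $m_{\hat\rho}$ in the single polynomial $J_{(n,\ldots,n)}$.
\end{theorem}

This is also proved in \S\ref{pf-dual}. Theorems \ref{th-norm} and \ref{th-dual} together solve Problem \ref{pb2}.

\subsection{Example}

For $n=1$, Theorems \ref{th-eig} and \ref{th-norm} give the equation and the norms of the monic Jacobi polynomials. Now take $n=3$ with the Lebesgue measure, the nonconvex example of \cite[\S4.3]{hl12}. Here
\[
L=\sum_{i,j}P_{ij}\partial_i\partial_j-(x_1+x_3)\partial_1+(1-3x_2)\partial_2-4x_3\partial_3 ,
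\]
and the first nonconstant polynomials are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|c|c}
\lambda&Q_\lambda&\varepsilon_\lambda&h_\lambda\\ \hline
(1,0,0)&x_3&4&1/5\\
(1,1,0)&x_1-\frac13x_3&1&32/45\\
(1,1,1)&x_2-\frac13&3&16/45\\
(2,0,0)&x_3^2-\frac15&10&8/175\\
(2,1,0)&x_1x_3-\frac13x_3^2-\frac12x_2+\frac16&7&4/63\\
(2,1,1)&x_2x_3-\frac14x_1-\frac14x_3&9&2/35
\end{array}
\]
For instance, Theorem \ref{th-norm} gives $h_{(2,1,0)}=(\frac{24}{35}\cdot\frac52\cdot\frac16)(\frac23\cdot\frac13)=\frac4{63}$, in agreement with direct integration over $k\in[-1,1]^3$.

\section{Geometry of the stability region}\label{geometry}

Throughout this section $\mu$ is the normalized Lebesgue measure on $\P$.

\subsection{Poincar\'e and Bernstein inequalities}

\begin{corollary}\label{cor-ineq}
Let $n\geq2$ and $d\geq1$. Every polynomial $f$ of degree at most $d$ with $\int_\P f\,dx=0$ satisfies
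\[
\int_\P f^2\,dx\;\leq\;\int_\P\nabla f^TP\,\nabla f\,dx\;\leq\;d(d+n)\int_\P f^2\,dx .
\]
Equality holds on the left exactly for the multiples of $Q_{(1,1,0,\ldots,0)}$, and on the right exactly for the multiples of $Q_{(d,0,\ldots,0)}$.
\end{corollary}

See \S\ref{pf-ineq} for the proof. By density, the left inequality holds for all $f\in C^1(\R^n)$ with mean zero on $\P$.

\subsection{Transfinite diameter}

Let $s_d=\binom{n+d}{n}$ be the number of monomials of degree at most $d$. Their degrees add up to $l_d=\frac{n}{n+1}\,d\,s_d$. Let $V_d$ be the largest modulus of the Vandermonde determinant of these monomials at $s_d$ points of $\P$. The transfinite diameter is $\td\,\P=\lim_{d\to\infty}V_d^{1/l_d}$. It is known exactly for few real sets in higher dimension; the ball and the simplex were treated by Bloom, Bos and Levenberg \cite{bbl}.

\begin{corollary}\label{cor-td}
For every $n\geq1$,
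\[
\log\td\,\P=\frac{n+1}{2}\int_0^1(1-2y)^{n-1}\Big[1-y+\Big(1-\frac y2\Big)\log\frac{y}{2-y}\Big]dy .
\]
As $n\to\infty$ we have $\td\,\P\sim\big(\mathrm{e}^{1-\gamma_0}/(4n)\big)^{1/4}$, where $\gamma_0$ is Euler's constant.
\end{corollary}

The proof is in \S\ref{pf-td}. For $n=1,2,3$ the formula gives
\[
\frac12,\qquad\frac{\sqrt2}{\mathrm{e}},\qquad\frac{\mathrm{e}^{2/3}}{4}.
\]
The first value is the capacity of $[-1,1]$. The second agrees with the value $1/(2\mathrm{e})$ of \cite{bbl} for the unit triangle, since the stability triangle has eight times its area.

\section{Conclusion}

In every dimension, the Hermite matrix plays the role that $1-x^2$ plays on the interval. The orthogonal polynomials of the stability region have a second-order differential equation, product formulas for their norms, and a generating function. Thus the programs of \cite{hl12} with bounding set $\P$ can be written in a known orthonormal basis.

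Our method uses the independence of the reflection coefficients. It does not apply to the lower-dimensional affine sections of $\P$ that arise in fixed-order design, and we make no claim about the convergence rate of the inner approximations.

\section{Appendix}

We fix $d\geq1$, and the indices $a,b$ range over $1,\ldots,d$. We write $[X,Y]=XY-YX$ and $\{X,Y\}=XY+YX$.

\subsection{Cherednik operators}

For $\delta\in\R$, the graded Hecke algebra $\HH(\delta)$ is generated by the group $W$ of signed permutations and by commuting elements $\xi_1,\ldots,\xi_d$. Let $s_a\in W$ be the transposition $(a,a+1)$ and $r_a\in W$ the $a$-th sign change. The relations are
\begin{equation}\label{hecke}
\begin{array}{ll}
s_a\xi_{a+1}=\xi_as_a+2,\qquad&[s_a,\xi_b]=0\quad(b\neq a,a+1),\\
\{r_1,\xi_1\}=2\delta,&[r_1,\xi_b]=0\quad(b>1).
\end{array}
\end{equation}
We use the following standard facts \cite{lusztig,opdam}. The group $W$ is a basis of $\HH(\delta)$ as a left $\R[\xi]$-module. For the filtration by degree in $\xi$, the associated graded algebra is $\R[\xi]\rtimes W$. Symmetric polynomials in $\xi$ commute with permutations, and symmetric polynomials in $\xi_1^2,\ldots,\xi_d^2$ are central.

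Let $e_1,\ldots,e_d$ be the standard basis of $\R^d$. As positive roots of $BC_d$ we take $e_a$, $2e_a$, and $e_a\pm e_b$ with $b<a$. The reflection $s_\gamma$ in a root $\gamma$ acts on Laurent monomials $z^\nu$ through their exponents. Put
\[
\Delta_\gamma=\frac{1}{1-z^{-\gamma}}(1-s_\gamma)-\frac12,\qquad
D_a^\circ=\theta z_a\frac{\partial}{\partial z_a}+(\alpha-\beta)\Delta_{e_a}+(2\beta-\theta)\Delta_{2e_a},
\]
\[
D_a=D_a^\circ+\sum_{b<a}\Delta_{e_a-e_b}-\sum_{b>a}\Delta_{e_b-e_a}+\sum_{b\neq a}\Delta_{e_a+e_b}.
\]
The $D_a/\theta$ are Cherednik's operators with multiplicities $(\alpha-\beta)/\theta$, $\beta/\theta-\frac12$ and $1/\theta$. Let $\iota_a$ be the substitution $z_a\mapsto1/z_a$. By \cite{cherednik} and \cite[\S\S1--2]{opdam}:
\begin{itemize}
\item the $D_a$ commute and are symmetric for $\langle\cdot,\cdot\rangle$;
\item $s_aD_{a+1}=D_as_a-1$, and $[s_a,D_b]=0$ for $b\neq a,a+1$;
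\item $\{\iota_1,D_1\}=-N_0$, and $[\iota_1,D_b]=0$ for $b>1$.
\end{itemize}
It suffices to know these statements for nonnegative multiplicities, since they then extend analytically to all $\alpha,\beta>0$.

We also need the corresponding relations for the involutions $\tau_a=z_a\iota_a$:
\begin{equation}\label{affine}
\{\tau_d,D_d-\theta/2\}=\alpha-\beta,\qquad[\tau_d,D_b]=0\quad(b<d).
\end{equation}
To check them, note that $\tau_ds_{e_d-e_b}\tau_d=z_bz_d\,s_{e_d+e_b}$, which gives $\tau_d\Delta_{e_d-e_b}\tau_d=-\Delta_{e_d+e_b}$. Hence $\tau_d$ commutes with $D_b$ for $b<d$ and anticommutes with $D_d-D^\circ_d$. Next, with $z=z_d$,
\[
D^\circ_d-\frac\theta2=\theta\Big(z\partial_z-\frac12\Big)+\Big(v(z)-\frac{N_0}2\Big)-\frac{v(z)}z\,\tau_d,\qquad
v(z)=\frac{\alpha-\beta}{1-z^{-1}}+\frac{2\beta-\theta}{1-z^{-2}} .
\]
The first two terms anticommute with $\tau_d$, the second because $v(z)+v(1/z)=N_0$. The anticommutator of the last term with $\tau_d$ is $-v(z)/z-zv(1/z)=\alpha-\beta$. This proves (\ref{affine}).

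For each $j\geq0$ we thus have a representation of $\HH(\delta_j)$ on Laurent polynomials:
\[
\begin{array}{lll}
\xi^j_a=-2D_a,&r^j_a=\iota_a&\quad(j\text{ even}),\\
\xi^j_a=2D_{d+1-a}-\theta,\quad&r^j_a=\tau_{d+1-a}&\quad(j\text{ odd}).
\end{array}
\]
For odd $j$, permutations act through the relabelling $a\mapsto d+1-a$.

\begin{lemma}\label{lem-spec}
For every symmetric polynomial $f$ we have $f(\xi^j)J_\kappa=f(\eta^j(\kappa))J_\kappa$, where
\begin{equation}\label{eta}
\eta^j_a(\kappa)=\begin{cases}N_{\kappa_a}+2(a-1),&\kappa_a\equiv j\pmod 2,\\ -N_{\kappa_a+1}-2(a-1),&\text{otherwise}.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Passing from $j$ to $j+1$ applies the map $\eta\mapsto-\eta-\theta$ both to the numbers (\ref{eta}) and, up to order, to the operators $\xi^j_a$. So we may take $j=0$.

Say that $z^\nu$ has type $\kappa$ if it occurs in $m_\kappa$. Let $\sg(q)=1$ for $q>0$ and $\sg(q)=-1$ for $q\leq0$. Summing a geometric progression gives
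\[
\Delta_\gamma z^\nu=\tfrac12\,\sg(\nu\cdot\gamma)\,z^\nu-\mathbf 1_{\nu\cdot\gamma<0}\,z^{s_\gamma\nu}+\cdots,
\]
where the omitted exponents lie strictly between $\nu$ and $s_\gamma\nu$. Consider the one or two coordinates involved in $\gamma$. For an omitted exponent, their largest modulus is smaller than for $\nu$, so the type is lower. If $\nu\cdot\gamma<0$ and $\gamma$ is not of the form $e_a-e_b$, then those of largest modulus are negative in $\nu$ and positive in $s_\gamma\nu$, so $z^{s_\gamma\nu}$ has lower type too. Reflections in $e_a-e_b$ preserve the type. Hence $D_a$ never raises the type.

Now let $z^\nu$ have type $\kappa$, with $\nu_1\leq\cdots\leq\nu_d$. Then $\nu\cdot(e_a-e_b)\geq0$ for $b<a$, so $z^\nu$ is an eigenvector modulo lower types. Adding up the signs, we find
\[
2D_az^\nu\equiv\sg(\nu_a)\,(2\theta|\nu_a|+N_0+2q_a)\,z^\nu .
\]
Here $q_a$ counts the $b$ for which $\nu_b$ precedes $\nu_a$ in the list $0,1,-1,2,-2,\ldots$, together with those for which $\nu_b=\nu_a$ and $(b-a)\,\sg(\nu_a)>0$. Thus $q_a+1$ is the rank of $\nu_a$ when the coordinates are sorted according to this list. So the eigenvalues of the operators $-2D_a$ are a rearrangement of $\eta^0(\kappa)$.

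Since $f(\xi^0)$ commutes with permutations, it is triangular in the basis $(m_\kappa)$, with diagonal entries $f(\eta^0(\kappa))$. Being a symmetric operator, it is diagonal in the Gram--Schmidt basis.
\end{proof}

\subsection{An averaging identity}

Let $\pi\in\HH(\delta)$ be the average of the $d!$ permutations.

\begin{lemma}\label{lem-avg}
Let $A,B>0$, $N=A+B$ and $\delta=A-B$. Let $k\in[-1,1]$ have density proportional to $(1+k)^{A-1}(1-k)^{B-1}$, and let $T=\prod_a(r_a+k)$. Then, in $\HH(\delta)$,
\[
\E\Big[T\,\pi\prod_a(N+2d-2-\xi_a)\,T\Big]=\frac{4^d(A)_d(B)_d}{(N)_{2d}}\;\pi\prod_a(N+2d+\xi_a).
\]
\end{lemma}

\begin{proof}
The elements $S=\sum_ar_a$, $\Sigma=\sum_a\xi_a$ and $T$ commute with $\pi$. For $u\in\R$, let $X_u=\pi\prod_a(u+\xi_a)$, and let $\mathcal R_u$ be the space of all $Y\in\pi\HH(\delta)\pi$ such that
\begin{equation}\label{rel}
[Y,\Sigma]=0,\qquad\{Y,[\Sigma,S]\}=2u\,[Y,S].
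\end{equation}
We show that these relations characterize $X_u$, and that averaging only changes $u$.

\medskip\noindent{\it Step 1: $X_u\in\mathcal R_u$.}
The first relation is clear. The element $\phi=[\Sigma,r_1]=[\xi_1,r_1]$ commutes with $\xi_b$ for $b>1$. It anticommutes with $\xi_1$, because $[\xi_1^2,r_1]=0$. So $X=\prod_a(u+\xi_a)$ satisfies
\[
\{X,\phi\}=2u\prod_{b>1}(u+\xi_b)\,\phi=2u\,[X,r_1].
\]
Multiply by $\pi$ on both sides and use $d\,\pi r_1\pi=S\pi$.

\medskip\noindent{\it Step 2: every $Y\in\mathcal R_u$ of degree at most $d$ is a multiple of $X_u$.}
Let $Y\in\mathcal R_u$ be nonzero, and let $\bar Y=\sum_{g\in W}y_g\,g$ be its leading part in $\R[\xi]\rtimes W$. In top degree, (\ref{rel}) reads
\[
[\bar Y,\Sigma]=0,\qquad\Big\{\bar Y,\sum_a\xi_ar_a\Big\}=0 .
\]
Only permutations fix $\Sigma$, so the first equation gives $y_g=0$ for all other $g$. Since $\bar Y=\pi\bar Y\pi$, we get $\bar Y=y\pi$ with $y$ a symmetric polynomial. The second equation becomes $\sum_a\xi_a\,(y+r_a(y))\,r_a\pi=0$. The elements $r_a\pi$ are supported on distinct cosets in $W$, so $y$ is odd in every variable.

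Hence a nonzero element of $\mathcal R_u$ has degree at least $d$, and in degree $d$ its leading part is a multiple of $\xi_1\cdots\xi_d\,\pi$. Subtracting a multiple of $X_u$ proves the claim.

\medskip\noindent{\it Step 3: the relations in block form.}
Let $s_{1b}$ be the transposition $(1,b)$, and consider Drinfeld's generator \cite{drinfeld}
\[
\zeta=\xi_1-\delta r_1+\sum_{b>1}(1-r_1r_b)s_{1b}.
\]
Both $\xi_1-\delta r_1$ and the terms of the sum anticommute with $r_1$. From $r_2=s_1r_1s_1$ and (\ref{hecke}) we get
\[
[\xi_1,r_2]=-2(r_1-r_2)s_1=-[(1-r_1r_2)s_1,r_2],
\]
so $\zeta$ commutes with $r_2$. It also commutes with the permutations fixing $1$, and hence with every $r_b$, $b>1$. Thus $\zeta$ shifts the eigenvalues of $S$ by $\pm2$.

It follows that $Z=d\,\pi\zeta\pi$ splits as $Z=Z_++Z_-$ with $[S,Z_\pm]=\pm2Z_\pm$. Using $\pi\xi_a\pi=\pi\xi_1\pi+2(a-1)\pi$ and $d\sum_{b>1}\pi r_1r_b\pi=(S^2-d)\pi$, we obtain
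\[
\Sigma\pi=Z+(\delta S+S^2-d)\pi,\qquad[\Sigma,S]\pi=2(Z_--Z_+).
\]
Let $\Pi_\sigma$, for $\sigma\in\{-d,-d+2,\ldots,d\}$, be the spectral idempotents of $S$. Put $Y_{\sigma,\sigma'}=\Pi_\sigma Y\Pi_{\sigma'}$, and let blocks outside this range be zero. Taking the sum and the difference of the two relations, after halving the second, we see that (\ref{rel}) is equivalent to
\begin{equation}\label{blocks}
\begin{array}{l}
2(Y_{\sigma,\sigma'-2}Z_--Z_+Y_{\sigma-2,\sigma'})=(\sigma'-\sigma)(u-\delta-\sigma-\sigma')\,Y_{\sigma,\sigma'},\\[.5ex]
2(Z_-Y_{\sigma+2,\sigma'}-Y_{\sigma,\sigma'+2}Z_+)=(\sigma'-\sigma)(u+\delta+\sigma+\sigma')\,Y_{\sigma,\sigma'}
\end{array}
\end{equation}
for all $\sigma,\sigma'$.

\medskip\noindent{\it Step 4: averaging.}
We have $T\Pi_\sigma=(k+1)^{(d+\sigma)/2}(k-1)^{(d-\sigma)/2}\Pi_\sigma$. So the map $Y\mapsto\E[TYT]$ multiplies each block with $\sigma+\sigma'=2m$ by
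\[
I_m=\E\,(k+1)^{d+m}(k-1)^{d-m}=(-1)^{d-m}\,\frac{4^d(A)_{d+m}(B)_{d-m}}{(N)_{2d}} .
\]
Take $u=2-N-2d$ and $u'=N+2d$. The recurrence $(B+d-m-1)I_{m+1}=-(A+d+m)I_m$ gives both of the identities
\[
\begin{array}{ll}
I_{m-1}\,(u-\delta-2m)=I_m\,(u'-\delta-2m)&\quad(m>-d),\\
I_{m+1}\,(u+\delta+2m)=I_m\,(u'+\delta+2m)&\quad(m<d).
\end{array}
\]
In the two excluded cases, the corresponding equation of (\ref{blocks}) reads $0=0$. Therefore averaging maps $\mathcal R_u$ into $\mathcal R_{u'}$. It does not increase the degree, so Steps 1 and 2 give $\E[T(-1)^dX_uT]=cX_{u'}$ for some constant $c$.

To find $c$, apply the one-dimensional representation in which $W$ acts trivially and $\xi_a=\delta+2(a-1)$. This gives $I_d\,2^d(B)_d=c\,2^d(A+d)_d$, which is the stated value of $c$.
\end{proof}

\subsection{Proof of Theorems \ref{th-norm} and \ref{th-dual}}\label{pf-dual}

Define $\chi_j$ from $p_j$ as in (\ref{chi}), and let $\Phi_j=\chi_j(z_1)\cdots\chi_j(z_d)$. The recursion (\ref{szego}) becomes
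\[
\Phi_0=1,\qquad\Phi_j=T_j\Phi_{j-1},\qquad T_j=\prod_a(r^j_a+k_j).
\]
Let $U_j$ be the span of the $m_\kappa$ with $\kappa_d\leq j$, which is also the span of the corresponding $J_\kappa$. It contains $\Phi_j$ and is invariant under $T_j$. The $r_a^j$ are commuting unitary involutions, so $T_j$ is a symmetric operator.

On symmetric Laurent polynomials define $G_jf=\E[\langle f,\Phi_j\rangle\Phi_j]$. This operator vanishes on $U_j^\perp$. Since $k_j$ is independent of $\Phi_{j-1}$,
\begin{equation}\label{gram}
G_j=\E[T_jG_{j-1}T_j].
\end{equation}

\begin{lemma}\label{lem-gram}
Each $J_\kappa$ is an eigenvector of each $G_j$. The eigenvalues $g_j(\kappa)$ satisfy, for $j>\kappa_d$,
\begin{equation}\label{ratio}
g_j(\kappa)=g_{j-1}(\kappa)\,c_j(d)\prod_a\frac{N_j+2d+\eta^j_a(\kappa)}{N_j+2d-2-\eta^j_a(\kappa)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $j\geq1$ and $\kappa_d\leq j$, and abbreviate $\eta_a^j=\eta_a^j(\kappa)$. Since $0<N_1<N_2<\cdots$ and $|N_0|<N_2$, formula (\ref{eta}) shows that $|\eta^j_a|\leq N_j+2d-2$ and that
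\begin{equation}\label{vanish}
\prod_a(N_j+2d-2-\eta^j_a)=0\quad\Longleftrightarrow\quad\kappa_d=j .
\end{equation}
For $v\geq1$ let $F(v)=\Gamma(v/\theta)/\Gamma((v+\theta-1)/\theta)$. This function is positive and satisfies $vF(v)=(v+\theta-1)F(v+\theta)$. (For the Lebesgue measure, $F=1$.) Define the even function
\[
f_j(\eta)=F\Big(\frac{N_j+2d+\eta}2\Big)\,F\Big(\frac{N_j+2d-\eta}2\Big),\qquad|\eta|\leq N_j+2d-2 .
\]
With $\eta'=-\eta-\theta$, the functional equation of $F$ gives
\begin{equation}\label{shift}
(N_j+2d+\eta)\,f_j(\eta)=(N_{j+1}+2d-2-\eta')\,f_{j+1}(\eta').
\end{equation}

We prove by induction on $j\geq1$ that there is a constant $K_j$ such that
\begin{equation}\label{ind}
G_{j-1}J_\kappa=K_j\prod_a\Big[(N_j+2d-2-\eta^j_a)f_j(\eta^j_a)\Big]J_\kappa\qquad(\kappa_d\leq j).
\end{equation}
For $j=1$ this follows from (\ref{vanish}), because $G_0$ is the orthogonal projection onto the constants.

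Assume (\ref{ind}). Choose an even polynomial $\tilde f$ that agrees with $f_j$ at the finitely many points $\eta_a^j(\kappa)$ with $\kappa_d\leq j$. By Lemma \ref{lem-spec}, on $U_j$ we have
\[
G_{j-1}=K_j\prod_a\tilde f(\xi^j_a)\;\pi\prod_a(N_j+2d-2-\xi^j_a).
\]
The first product is central in $\HH(\delta_j)$. So (\ref{gram}) and Lemma \ref{lem-avg} give
\begin{equation}\label{ind2}
G_jJ_\kappa=K_j\,c_j(d)\prod_a\Big[(N_j+2d+\eta^j_a)f_j(\eta^j_a)\Big]J_\kappa\qquad(\kappa_d\leq j).
\end{equation}
Since $\eta^{j+1}_a=-\eta^j_a-\theta$, identity (\ref{shift}) turns this into (\ref{ind}) for $j+1$ when $\kappa_d\leq j$. When $\kappa_d=j+1$, both sides of that equation vanish, because $J_\kappa\perp U_j$ and by (\ref{vanish}). This completes the induction. Comparing (\ref{ind}) with (\ref{ind2}) gives (\ref{ratio}).
\end{proof}

\medskip\noindent{\bf Proof of Theorem \ref{th-dual}:}
The map $\lambda\mapsto\hat\lambda$ is a bijection from $\{\lambda_1\leq d\}$ onto $\{\kappa_d\leq n\}$. It reverses the order, because $\hat\lambda$ has exactly $d-\lambda_i$ entries greater than $n-i$. Expanding the product gives $\Phi_n=\sum_\lambda t^{[\lambda]}m_{\hat\lambda}$. Hence $\Phi_n=\sum_\lambda q_\lambda J_{\hat\lambda}$, where $q_\lambda$ is $t^{[\lambda]}$ plus earlier monomials. As $q_\lambda=\langle\Phi_n,J_{\hat\lambda}\rangle/\|J_{\hat\lambda}\|^2$, we have
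\[
\int q_\lambda q_\rho\,d\mu=\frac{\langle G_nJ_{\hat\lambda},J_{\hat\rho}\rangle}{\|J_{\hat\lambda}\|^2\,\|J_{\hat\rho}\|^2}.
\]
By Lemma \ref{lem-gram} this vanishes for $\lambda\neq\rho$. So $q_\lambda=Q_\lambda$, which proves (\ref{dual}), and
\begin{equation}\label{hg}
h_\lambda=g_n(\hat\lambda)/\|J_{\hat\lambda}\|^2 .
\end{equation}
Let $C_{\rho\lambda}$ be the coefficient of $m_{\hat\rho}$ in $J_{\hat\lambda}$. Extracting the coefficient of $m_{\hat\rho}$ from (\ref{dual}) gives $t^{[\rho]}=\sum_\lambda C_{\rho\lambda}Q_\lambda$. The remaining statements follow, since $Q_0=1$.\hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th-norm}:}
We use induction on $n$, with the convention $h=1$ in dimension zero. The case $\lambda=0$ is trivial. Otherwise take $d=\lambda_1$. Then $\hat\lambda_d<n$, and $\hat\lambda$ is also the sequence attached to $(\lambda_2,\ldots,\lambda_n)$ in dimension $n-1$. The same norm $\|J_{\hat\lambda}\|$ therefore appears in (\ref{hg}) in both dimensions, and (\ref{ratio}) gives
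\[
h_\lambda=h_{(\lambda_2,\ldots,\lambda_n)}\;c_n(\lambda_1)\prod_{a=1}^{\lambda_1}\frac{N_n+2\lambda_1+\eta^n_a(\hat\lambda)}{N_n+2\lambda_1-2-\eta^n_a(\hat\lambda)} .
\]
Let $\ell=\lambda'_a-1$. By (\ref{eta}),
\[
\eta^n_a(\hat\lambda)=\begin{cases}-N_n+\ell\theta-2(a-1),&\ell\text{ even},\\ N_n-(\ell+1)\theta+2(a-1),&\ell\text{ odd}.\end{cases}
\]
So the $a$-th factor is $H_\lambda(1,a)$. Removing the first row and lowering $n$ by one does not change the factors attached to the other rows.\hfill$\Box$

\subsection{Proof of Theorem \ref{th-eig}}\label{pf-eig}

\begin{proof}
Write $\chi=\chi_n$ and $\partial_i=\partial/\partial x_i$. The $\partial_i\chi$ are the monomials $\psi_0,\ldots,\psi_{n-1}$ in some order. Let $\xi^\circ$ denote the operator $\xi^n_1$ in the case $d=1$. By Lemma \ref{lem-spec}, $(\xi^\circ-N_n)\chi$ lies in the span of these monomials. So there are affine functions $b_i(x)$ with
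\[
\tfrac12(\xi^\circ-N_n)\chi=\sum_ib_i(x)\,\partial_i\chi .
\]
Put $\tilde L=\sum_{i,j}P_{ij}\partial_i\partial_j+\sum_ib_i\partial_i$. We first diagonalize $\tilde L$, and then show that $\tilde L=L$.

Substituting (\ref{chi}) in (\ref{hermite}) gives, for both parities of $n$,
\[
\sum_{i,j}P_{ij}\,\partial_i\chi(z)\,\partial_j\chi(w)+\frac{\chi(z)\chi(w)}2
=(-1)^{n+1}\Big[\frac{\chi(z)\chi(w)-\chi(1/z)\chi(1/w)}{1-(zw)^{-1}}-\frac{\chi(z)\chi(w)}2\Big].
\]
For $(z,w)=(z_a,z_b)$, the bracket is $\Delta_{e_a+e_b}$ applied to $\chi(z_a)\chi(z_b)$. Moreover $\sum_aD_a=\sum_aD_a^\circ+2\sum_{b<a}\Delta_{e_a+e_b}$. The Leibniz rule therefore yields
\[
\tilde L\,\Phi_n=\tfrac12\Big(\sum_a\xi^n_a-dN_n-d(d-1)\Big)\Phi_n ,
\]
where $\tilde L$ acts on $x$ and the right-hand side acts on $z$. By (\ref{dual}) and Lemma \ref{lem-spec},
\[
\tilde LQ_\lambda=-\tfrac12\sum_a\big(N_n+2(a-1)-\eta^n_a(\hat\lambda)\big)\,Q_\lambda .
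\]
With $l=\lambda_a'$, the contribution of column $a$ is
\begin{equation}\label{column}
\tfrac12\big(N_n+2(a-1)-\eta^n_a(\hat\lambda)\big)=\begin{cases}l\theta/2,&l\text{ even},\\ N_n+2(a-1)-(l-1)\theta/2,&l\text{ odd}.\end{cases}
\end{equation}
In both cases this equals $\sum_{i=1}^l(-1)^{i-1}(N_{n+1-i}+2(a-1))$. Summing by rows gives $\tilde LQ_\lambda=-\varepsilon_\lambda Q_\lambda$.

Since $\tilde L$ is diagonal in an orthogonal basis and kills constants, it is symmetric on polynomials and $\int\tilde Lf\,d\mu=0$ for every polynomial $f$. Integrating the identity
\[
\tilde L(fg)=f\tilde Lg+g\tilde Lf+2\,\nabla f^TP\,\nabla g
\]
gives (\ref{parts}) for $\tilde L$. By polynomial approximation in the $C^1$ norm, that formula also holds when $f$ is smooth with compact support in the interior of $\P$. Integration by parts then gives $\tilde Lg=\varrho^{-1}\mathrm{div}(\varrho P\nabla g)=Lg$.
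\end{proof}

\subsection{Proof of Corollary \ref{cor-ineq}}\label{pf-ineq}

\begin{proof}
Write $f=\sum f_\lambda Q_\lambda$, where $1\leq\lambda_1\leq d$. By Theorem \ref{th-eig},
\[
\int f^2d\mu=\sum f_\lambda^2h_\lambda,\qquad\int\nabla f^TP\,\nabla f\,d\mu=\sum\varepsilon_\lambda f_\lambda^2h_\lambda .
\]
Take $\theta=1$ and $N_n=n+1$ in (\ref{column}). A nonempty column contributes at least $1$ to $\varepsilon_\lambda$, with equality only for $l=2$. Column $a$ contributes at most $n+2a-1$, with equality only for $l=1$. Hence $1\leq\varepsilon_\lambda\leq d(d+n)$, and the two bounds are attained only at the stated partitions.
\end{proof}

\subsection{Proof of Corollary \ref{cor-td}}\label{pf-td}

\begin{proof}
Fix $n$ and let $d\to\infty$. We first pass from $V_d$ to $\det M_d$ by the standard argument, see \cite{bl}. The integral of the squared Vandermonde determinant against $\mu^{\otimes s_d}$ is $s_d!\det M_d$. A polynomial $f(x)$ of degree at most $d$ has degree at most $d$ in each $k_j$. Expanding it in products of Jacobi polynomials gives $\max_\P f^2\leq(d+1)^K\int f^2d\mu$, with $K$ depending only on $n$. Applying this to each of the $s_d$ points in turn, we get
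\[
s_d!\det M_d\leq V_d^2\leq(d+1)^{Ks_d}\,s_d!\det M_d .
\]
Consequently
\begin{equation}\label{vd}
2\log V_d=\sum_{\lambda_1\leq d}\log h_\lambda+O(s_d\log d).
\end{equation}

Stirling's formula gives $\log c_j(\lambda_i)=O(\log d)$. From (\ref{hook}),
\[
\log H_\lambda(i,a)=(-1)^{\ell}\int_{a-1}^a\log\frac{\lambda_i-v}{\lambda_i+v}\,dv+O\Big(\frac1{\lambda_i-a+1}\Big).
\]
So Theorem \ref{th-norm} gives $\log h_\lambda=d\,\varphi(\lambda/d)+O(\log d)$ uniformly in $\lambda$, where
\[
\varphi(u)=\sum_{i=1}^n\int_0^{u_i}(-1)^{\#\{j>i\,:\,u_j>v\}}\log\frac{u_i-v}{u_i+v}\,dv .
\]
This function is continuous on the simplex $1\geq u_1\geq\cdots\geq u_n\geq0$. Let $\bar\varphi$ be its mean there. By (\ref{vd}) and the convergence of Riemann sums, $\log\td\,\P=\frac{n+1}{2n}\,\bar\varphi$.

To compute $\bar\varphi$, regard $u$ as the decreasing rearrangement of $n$ independent uniform points of $[0,1]$. Given one point at $w$, each of the others falls in $(v,w)$ with probability $w-v$, and so the mean sign is $(1-2(w-v))^{n-1}$. With $y=w-v$ we obtain
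\[
\bar\varphi=n\int_0^1(1-2y)^{n-1}\int_y^1\log\frac{y}{2w-y}\,dw\,dy .
\]
The inner integral equals $1-y+(1-\frac y2)\log\frac{y}{2-y}$, which proves the formula.

Finally, this inner integral is $1+\log(y/2)+O(y\log(1/y))$ on $(0,\frac12]$ and $O(1-y)$ on $[\frac12,1]$. Hence, as $n\to\infty$,
\[
\log\td\,\P=\frac{n+1}{4n}\Big(1-\log4-\sum_{j=1}^n\frac1j\Big)+O\Big(\frac{\log n}{n}\Big),
\]
which gives the stated asymptotics.
\end{proof}

\end{document}
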